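# The Elementary f-Closure of m ≥ 2 Knapsack Inequalities Can Require 2^{Θ(n min{m,n})} Nonnegative Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

The first step of Mazzola's procedure for generating a 0-1 programming polytope intersects the knapsack polytopes of all nonnegative combinations of the constraints. We determine, up to a constant factor in the exponent, how many combinations are needed to describe this intersection exactly. For m ≥ 2 constraints in n variables the worst case is 2^{Θ(n min{m,n})}. The lower bound is attained by explicit systems with O(n)-bit coefficients, and it persists when arbitrary 0-1 polytopes are allowed in place of knapsack polytopes. In particular, with n constraints the intersection can have 2^{Θ(n²)} facets, although Chvátal's elementary closure and the integer hull of the same system have only 2^{O(n log n)}. With O(n²) constraints this can happen even when the integer hull is a simplex.

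## 1. Introduction

Let $S$ be a system of knapsack inequalities

$$\sum_{j\in N} a^i_jx_j\le a^i_0,\qquad i=1,\dots,m,\tag{1}$$

where $N=\{1,\dots,n\}$ and $0\le a^i_j\le a^i_0$, and let $P$ be the convex hull of its 0-1 solutions. Since $P$ contains the origin and the unit vectors, it is full-dimensional. By a *facet* of a full-dimensional polytope we mean a facet-defining inequality, taken up to positive multiples. The *knapsack polytope* of a single inequality is

$$P(a,a_0)=\operatorname{conv}\{x\in\{0,1\}^n\mid ax\le a_0\}.$$

Let $C(S)$ be the set of nonnegative combinations of the inequalities (1), and put

$$Q(S)=\bigcap_{(a,a_0)\in C(S)}P(a,a_0).$$

Mazzola [13] showed that the facets of $P$ can be generated by repeating this operation finitely often. His first step selects a finite set $M(S)\subseteq C(S)$, with one member for each inclusionwise minimal knapsack polytope, and lists the facets of these polytopes. The list is called the *elementary f-closure* of $S$, and its solution set is $Q(S)$. He also showed that the step is at least as strong as Chvátal's elementary closure [3].

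The set $M(S)$ is constructed in [13] by running through all sets of covers. One may hope that far fewer combinations suffice, since a minimal knapsack polytope can still be redundant in the intersection. Accordingly, let $\kappa(S)$ be the least number of members of $C(S)$ whose knapsack polytopes intersect in $Q(S)$, and let $\Phi(S)$ be the number of facets of $Q(S)$. These numbers measure what remains of the first step when all redundancy is removed.

The polytope $Q(S)$ was later studied by Fischetti and Lodi [9] as the knapsack closure. Its analogue in general integer variables is the aggregation closure of Bodur et al. [2]. Pashkovich, Poirrier and Pulyassary [15] and Del Pia et al. [7] proved that the latter is a polyhedron, by finite-basis arguments which supply no explicit count. More is known about the number of steps: lower bounds for such operations appear in [2] and [5], and Del Pia's bound on the Chvátal rank [6], together with [13], shows that $O(n^2)$ steps suffice.

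The only earlier lower bounds on $\Phi(S)$ known to us come from a single knapsack inequality. These say nothing about $\kappa(S)$. Nor can they exceed $2^{O(n\log n)}$, because every 0-1 polytope has $O((n-2)!)$ facets (Fleiner, Kaibel and Rote [10]).

We prove that for all $m\ge2$ and all large $n$ the maximum of $\kappa(S)$ is

$$2^{\Theta(n\min\{m,n\})}.$$

The same holds for $\Phi(S)$ when $m\ge\log_2 n$. The lower bounds use coefficients of $O(n)$ bits. Thus two constraints can already require exponentially many combinations, and $n$ constraints can produce far more facets than any 0-1 polytope has.

In the next section we construct a knapsack inequality whose subset sums have exponentially many gaps, arranged along a parabola. In Section 3 we let the multipliers choose up to $m-1$ of these gaps independently, and we show that every choice is needed. Section 4 compares the result with Chvátal's closure and gives a system of $O(n^2)$ constraints for which $\Phi(S)=2^{\Theta(n^2)}$ although $P$ is a simplex.

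Several ingredients are standard: testing an identity modulo small primes, aggregating equations [14], encoding a computation by subset sums [11], and lifting a facet [18]. Points on a parabola were used in [12] to obtain planar projections of 0-1 polytopes with many vertices. Integers missing from an interval of subset sums occur as a source of computational hardness in [8], and copies of the powers of two serve to fill a knapsack exactly in [16].

## 2. A Knapsack Inequality with Prescribed Gaps

Fix an integer $d\ge2$, and let $D=2^d$ and $R=D^5-1$. Every integer $v\in[0,R]$ has a unique expression

$$v=XD^3+YD+Z,\qquad 0\le X<D^2,\quad 0\le Y<D^2,\quad 0\le Z<D,\tag{2}$$

in integers. Call $v$ *omitted* if $Y=X^2$ and $1\le Z\le X$. Let $V$ be the set of integers in $[0,R]$ which are not omitted.

Since $Y=X^2$ forces $X<D$, the omitted integers form the $D-1$ gaps

$$\{\alpha_h+1,\dots,\alpha_h+h\},\qquad \alpha_h=hD^3+h^2D,\qquad h=1,\dots,D-1.\tag{3}$$

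The set $V$ contains $0$, every $\alpha_h$, and every integer in $[D^4,R]$.

**Example 1.** For $d=2$ we have $\alpha_1=68$, $\alpha_2=144$ and $\alpha_3=228$. The gaps are $\{69\}$, $\{145,146\}$ and $\{229,230,231\}$.

We need to represent $V$ with only $O(d)$ variables. This is possible because membership in $V$ never requires us to verify that $Y=X^2$. It requires at most a proof that $Y\ne X^2$, and one small prime provides such a proof.

**Proposition 1.** There are $\nu=O(d)$ and integers $c_0,c_1,\dots,c_\nu$ of absolute value $2^{O(d)}$ such that

$$V=\Big\{\sum_{j=1}^{\nu}c_ju_j-c_0\ \Big|\ u\in\{0,1\}^\nu\Big\}\cap[0,R].$$

*Proof.* By Chebyshev's estimates there is a set $\Pi$ of $O(d/\log d)$ primes, each of magnitude $O(d)$, whose product is at least $D^4$. As $|X^2-Y|<D^4$, we have $Y\ne X^2$ if and only if $Y\not\equiv X^2\pmod p$ for some $p\in\Pi$.

We first describe $V$ by linear equations in 0-1 variables. Take the $5d$ binary digits $X_j,Y_j,Z_j$ of $X,Y,Z$ as variables. For each $p\in\Pi$ introduce a 0-1 variable $\sigma_p$ and two integers $r_p,s_p$, and impose

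$$r_p=\sum_j(2^j\bmod p)X_j,\qquad s_p=\sum_j(2^j\bmod p)Y_j,\qquad \sum_{p\in\Pi}\sigma_p=1.\tag{4}$$

Then $r_p\equiv X$ and $s_p\equiv Y\pmod p$. Both numbers lie in $[0,2dp]$, so we write each in binary with $\ell=O(\log d)$ variables.

Next take a Boolean circuit of two-input NAND gates which does the following.

a) It selects $p,r_p,s_p$ for the prime with $\sigma_p=1$. This takes $O(|\Pi|\ell)=O(d)$ gates.

b) It tests whether $r_p^2\not\equiv s_p\pmod p$ for this one prime. Long multiplication and division take $O(\ell^2)$ gates.

c) It outputs 1 exactly when this test succeeds, or $Z=0$, or $Z>X$. This takes $O(d)$ gates.

For each gate, with inputs $g',g''$, introduce 0-1 variables $g,t$ and the equation $g'+g''+2g-t=2$. It can be satisfied exactly when $g=1-g'g''$. Finally, require the output to equal 1.

Let $u$ be the vector of all $\nu=O(d)$ variables, and write the equations as $E_iu=e_i$. The values $v(u)$ given by (2) on the 0-1 solutions are exactly the members of $V$.

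Put $\Delta_i=1+|e_i|+\sum_j|E_{ij}|$. The $O(d/\log d)$ equations (4) have $\Delta_i=d^{O(1)}$, and the other $O(d)$ equations have $\Delta_i\le8$. Hence $\prod_i\Delta_i=2^{O(d)}$. Define

$$\rho(u)=\sum_i\Delta_1\cdots\Delta_{i-1}(E_iu-e_i).$$

If $i$ is the first equation violated by a 0-1 vector $u$, then $0<|E_iu-e_i|<\Delta_i$, so $\rho(u)$ is not divisible by $\Delta_1\cdots\Delta_i$. Thus $\rho(u)=0$ exactly on the solutions. Since $0\le v(u)<D^5$ always, the affine function $v(u)+D^5\rho(u)$ lies in $[0,R]$ exactly when $\rho(u)=0$. This is the required function. ||

We now turn this representation into a knapsack inequality which is a facet of its own polytope.

**Proposition 2.** There are positive integers $s_0=O(d)$ and $T,a_0\le 2^{O(d)}$, with $T+R<a_0/2$, having the following property. For every $s\ge s_0$ there is a vector $w$ of $s$ positive integers, none exceeding $a_0$, such that

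i) if $v\in V$, then $wx=T+v$ has a 0-1 solution;

ii) if $v$ is omitted, then $wx=T+v$ has no solution in nonnegative integers;

iii) the 0-1 solutions of $wx=a_0$ span $\mathbb R^s$.

*Proof.* In the notation of Proposition 1, let

$$A=D^5+|c_0|+\nu\max_{j\ge1}|c_j|,\qquad B=\nu2^{\nu+1}A,\qquad T=\nu B+(2^{\nu+1}-2)A+c_0.$$

Introduce $2\nu$ *light* items with weights

$$B+2^jA+\epsilon c_j,\qquad j=1,\dots,\nu,\quad \epsilon=0,1.$$

Choosing the item with $\epsilon=u_j$ for each $j$ gives total weight $T+\sum_jc_ju_j-c_0$. This proves i).

Conversely, suppose that $T+v$, with $0\le v\le R$, is a sum of light weights, repetitions being allowed. Each light weight lies strictly between $B$ and $B+B/\nu$, while $T+v$ lies strictly between $\nu B$ and $\nu B+B/\nu$. The sum therefore has exactly $\nu$ terms. If these are indexed by $(j_t,\epsilon_t)$, then

$$A\Big(\sum_{t=1}^{\nu}2^{j_t}-(2^{\nu+1}-2)\Big)=c_0+v-\sum_{t=1}^{\nu}\epsilon_tc_{j_t}.$$

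The right side has absolute value less than $A$, so both sides vanish. The number $2^{\nu+1}-2$ has $\nu$ ones in binary, and hence is not a sum of fewer than $\nu$ powers of two. Two equal terms $2^{j_t}$ could be merged, so the $j_t$ are distinct. Thus $v=\sum_jc_ju_j-c_0$ for a 0-1 vector $u$, and $v\in V$.

Let $H=2^L$ be the least power of two exceeding $T+R$ and all light weights. Then $L=O(d)$. Put $a_0=(L+2)H$, and add the following *heavy* items:

- three items of weight $H+2^l$, said to be of *type* $l$, for each $l=0,\dots,L-1$;
- at least $L+3$ *fillers* of weight $H$, enough to bring the number of items to $s$.

This is possible for $s\ge s_0=2\nu+4L+3$. We have $T+R<H\le a_0/2$. In particular no heavy item can occur in a representation of $T+v$, which proves ii).

For iii), let $q$ be orthogonal to every 0-1 solution of $wx=a_0$. Any $L+2$ fillers form a solution, and there are more than $L+2$ fillers. Hence $q$ vanishes on the fillers.

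Suppose $q$ vanishes on all types greater than $l$. Take one item of each type $l+1,\dots,L-1$, any two items of type $l$, and enough fillers to make $L+1$ items. The total weight is $(L+1)H+2^L=a_0$. Thus any two of the three entries of $q$ of type $l$ sum to zero, and all three vanish. By downward induction, $q$ vanishes on all heavy items.

Finally, let $j$ be a light item. Write $H-w_j$ in binary, take one item of each corresponding type, and add fillers to make $L+1$ heavy items. Together with $j$ these have weight $a_0$, so $q_j=0$. Hence $q=0$. ||

## 3. The Number of Combinations Required

Let $1\le k\le d$, let $w,T,a_0$ be as in Proposition 2, and let

$$\Lambda=\Big\{\tau\in\mathbb R^k\ \Big|\ \tau\ge0,\ \sum_{i=1}^k\tau_i\le kD^4\Big\}.$$

For $\tau\in\Lambda$ consider the inequality

$$wx+\sum_{i=1}^k(a_0-T-\tau_i)\,y_i+\sum_{i=1}^k\big(a_0-T-(R-\tau_i)\big)z_i\le a_0\tag{5$_\tau$}$$

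in $s+2k$ variables. Let $S$ consist of the $k+1$ inequalities $(5_\tau)$ for which $\tau$ is a vertex of the simplex $\Lambda$. Their coefficients are integers. Since the coefficients depend affinely on $\tau$, the nonzero members of $C(S)$ are exactly the positive multiples of the inequalities $(5_\tau)$, $\tau\in\Lambda$. Write $P_\tau$ for the knapsack polytope of $(5_\tau)$.

As $k\le d\le D-2$, we have $0\le\tau_i\le R$ and $D^4\le R-\tau_i\le R$ on $\Lambda$. Consequently the coefficients of the $y_i$ and $z_i$ all lie in $(a_0/2,a_0)$.

For $t\in[0,R]$, let $\lfloor t\rfloor_V$ be the largest member of $V$ not exceeding $t$. Observe that $\lfloor R-\tau_i\rfloor_V=\lfloor R-\tau_i\rfloor$. Lifting the facet $wx\le a_0$ gives

$$wx+\sum_{i=1}^k\big(a_0-T-\lfloor\tau_i\rfloor_V\big)y_i+\sum_{i=1}^k\big(a_0-T-\lfloor R-\tau_i\rfloor\big)z_i\le a_0.\tag{6$_\tau$}$$

The next result allows us to ignore all other nontrivial facets of the polytopes $P_\tau$. Let $x^0$ be the average of the 0-1 solutions of $wx=a_0$.

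**Proposition 3.** Every nonnegative integer solution of $(5_\tau)$ satisfies $(6_\tau)$. Moreover, there is an open neighborhood $U$ of $(x^0,0,0)$, independent of $\tau\in\Lambda$, such that

$$P_\tau\cap U=\{(x,y,z)\in U\mid y\ge0,\ z\ge0,\ (6_\tau)\text{ holds}\}.$$

*Proof.* A nonnegative integer solution of $(5_\tau)$ has $\sum_i(y_i+z_i)\le1$. If this sum is zero, the two inequalities agree. If $y_i=1$, then $wx-T\le\tau_i$. By Proposition 2, the integer $wx-T$ is negative or belongs to $V$, so it is at most $\lfloor\tau_i\rfloor_V$. The case $z_i=1$ is the same. This proves the first assertion and one inclusion.

Let $G$ be the convex hull of the 0-1 solutions of $wx=a_0$. By Proposition 2 iii), $G$ contains a neighborhood of $x^0$ in this hyperplane. If $x'$ is sufficiently near $x^0$ and $wx'\le a_0$, then $(a_0/wx')\,x'\in G$. Therefore $x'\in\operatorname{conv}(G\cup\{0\})\subseteq P(w,a_0)$.

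Now let $(x,y,z)$ be near $(x^0,0,0)$ and satisfy $y,z\ge0$ and $(6_\tau)$. Choose 0-1 vectors $\xi^i,\zeta^i$ with

$$w\xi^i=T+\lfloor\tau_i\rfloor_V,\qquad w\zeta^i=T+\lfloor R-\tau_i\rfloor.$$

With $e^i$ denoting a unit vector, the points $(\xi^i,e^i,0)$ and $(\zeta^i,0,e^i)$ belong to $P_\tau$. Put $\sigma=1-\sum_i(y_i+z_i)>0$, and define $x'$ by

$$(x,y,z)=\sigma(x',0,0)+\sum_iy_i(\xi^i,e^i,0)+\sum_iz_i(\zeta^i,0,e^i).$$

Inequality $(6_\tau)$ says precisely that $wx'\le a_0$. Since $\xi^i,\zeta^i$ are 0-1 vectors, $x'$ tends to $x^0$ as $(x,y,z)$ tends to $(x^0,0,0)$, uniformly in $\tau$. For a sufficiently small $U$ we thus have $(x',0,0)\in P_\tau$, and hence $(x,y,z)\in P_\tau$. ||

We next show that each gap can be singled out by a suitable ratio between $y_i$ and $z_i$.

**Proposition 4.** For $h\in\{1,\dots,D-1\}$ let $\theta_h=1/(D^3+2hD)$. The function

$$\psi_h(t)=(1+\theta_h)\lfloor t\rfloor_V+\lfloor R-t\rfloor,\qquad 0\le t\le kD^4,$$

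attains its minimum exactly on the open interval $I_h=(\alpha_h+h,\ \alpha_h+h+1)$.

*Proof.* We have

$$\psi_h(t)-(R-1)\ \ge\ \theta_h\lfloor t\rfloor_V-\big(\lfloor t\rfloor-\lfloor t\rfloor_V\big),\tag{7}$$

with equality if and only if $t$ is not an integer. If $\lfloor t\rfloor\in V$, the right side is nonnegative. Otherwise, by (3), $\lfloor t\rfloor=\alpha_j+Z$ for some $1\le Z\le j\le D-1$, and $\lfloor t\rfloor_V=\alpha_j$. The right side of (7) is then

$$\theta_h\alpha_j-Z=(j-Z)+\theta_hD(j-h)^2-\theta_hDh^2.$$

Its least value is $-\theta_hDh^2<0$, and this is attained only for $Z=j=h$. ||

**Example 2.** In Example 1 we have $\theta_2=1/80$. The values $\theta_2\alpha_j-j$ for $j=1,2,3$ are $-3/20$, $-4/20$ and $-3/20$. Thus $\psi_2$ is least exactly on $(146,147)$.

These two propositions yield the main result.

**Theorem 1.** There is an absolute constant $\gamma>0$ with the following property. For all sufficiently large $n$ and every $m\ge2$, there is a system $S$ of $m$ knapsack inequalities in $n$ variables, with positive integer coefficients of $O(n)$ bits, such that $Q(S)$ has a family of at least

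$$2^{\gamma n\min\{m,n\}}$$

facets for which

i) no two members are facets of the same polytope with nonnegative integer vertices;

ii) no member is a facet of $P$.

Consequently $Q(S)$ is not an intersection of fewer than $2^{\gamma n\min\{m,n\}}$ 0-1 polytopes. In particular, this number is a lower bound for both $\kappa(S)$ and $\Phi(S)$.

*Proof.* Consider first the system constructed above. For $h=(h_1,\dots,h_k)\in\{1,\dots,D-1\}^k$, the box $I_{h_1}\times\dots\times I_{h_k}$ lies in $[0,D^4]^k\subseteq\Lambda$. For all $\tau$ in this box, $(6_\tau)$ is the same inequality

$$wx+\sum_{i=1}^k(a_0-T-\alpha_{h_i})\,y_i+\sum_{i=1}^k(a_0-T-R+\alpha_{h_i}+h_i+1)\,z_i\le a_0.\tag{8$_h$}$$

It is valid for $Q(S)$ by Proposition 3. We show that it is a facet.

For $\varepsilon>0$ consider the point

$$x=\delta x^0,\qquad y_i=\varepsilon(1+\theta_{h_i}),\qquad z_i=\varepsilon.$$

The left side of $(6_\tau)$ at this point equals

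$$\delta a_0+\varepsilon(a_0-T)\sum_i(2+\theta_{h_i})-\varepsilon\sum_i\psi_{h_i}(\tau_i).$$

By Proposition 4, its maximum over $\Lambda$ is attained exactly on the box. Choose $\delta$ so that this maximum is $a_0$. Then $\delta\to1$ as $\varepsilon\to0$, so the point lies in $U$ for small $\varepsilon$.

The point satisfies $(8_h)$ with equality. It satisfies $y\ge0$, $z\ge0$ and every other inequality $(6_\tau)$ strictly, and there are only finitely many distinct such inequalities. By Proposition 3, $Q(S)$ coincides near this point with the halfspace $(8_h)$. Thus $(8_h)$ is a facet of $Q(S)$.

Suppose now that $(8_h)$ is a facet of a polytope $W$ with nonnegative integer vertices. Its hyperplane is not $y_i=0$, so for each $i$ some vertex of $W$ on this hyperplane has $y_i\ge1$. All coefficients of $y$ and $z$ in $(8_h)$ exceed $a_0/2$. That vertex therefore satisfies

$$y=e^i,\qquad z=0,\qquad wx=T+\alpha_{h_i}.\tag{9}$$

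If $(8_{h'})$ is also a facet of $W$, substituting (9) into it gives $\alpha_{h_i}\le\alpha_{h'_i}$ for every $i$. By symmetry $h=h'$, which proves i). A point satisfying (9) violates the member of $S$ with $\tau=0$, which proves ii).

It remains to choose the parameters. Let $K$ be an absolute integer constant with $s_0+2d\le Kd$ for all $d\ge2$. Given $n\ge2K$ and $m\ge2$, take

$$d=\lfloor n/K\rfloor,\qquad k=\min\{m-1,d\},\qquad s=n-2k\ge s_0.$$

If $m>k+1$, repeat one of the inequalities. We have $d\ge n/(2K)$ and $k\ge\min\{m,n\}/(2K)$. The number of facets $(8_h)$ is therefore

$$(2^d-1)^k\ge2^{dk/2}\ge2^{\gamma n\min\{m,n\}},\qquad\gamma=1/(8K^2).$$

Finally, if $Q(S)$ is a finite intersection of polytopes, each of its facets is a facet of one of them. The last assertions now follow from i). ||

The construction does not depend on the upper bounds $x_j\le1$. Recall that the aggregation closure of [2] is obtained by replacing $\{0,1\}^n$ with $\mathbb Z^n_+$ in the definition of $Q(S)$.

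**Corollary 1.1.** The aggregation closure of the system constructed for Theorem 1 has at least $2^{\gamma n\min\{m,n\}}$ facets, and at least that many combinations are needed to define it.

*Proof.* The nonnegative integer solutions of all the inequalities $(5_\tau)$ lie in one bounded set, so this closure is a polytope. It contains $Q(S)$ and satisfies every $(8_h)$, by Proposition 3. Hence every $(8_h)$ is one of its facets, and part i) of the theorem applies. ||

The matching upper bounds follow from a standard counting argument.

**Proposition 5.** Every system (1) satisfies

$$\kappa(S)\le|M(S)|\le(2^n+1)^{\min\{m,n+1\}}\qquad\text{and}\qquad\Phi(S)\le2^{n^2}.$$

*Proof.* The functions $g(x)=ax-a_0$ with $(a,a_0)\in C(S)$ lie in a vector space of dimension $r\le\min\{m,n+1\}$. For any $r+1$ points $x^l$ there is thus a relation $\sum_l\mu_lg(x^l)=0$, valid for all these functions, with some $\mu_l>0$. No such $g$ is positive at exactly those $x^l$ for which $\mu_l>0$. Hence the sets $\{x\in\{0,1\}^n\mid g(x)\le0\}$ shatter no $r+1$ points.

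By Sauer's lemma [17], there are at most $\sum_{i\le r}\binom{2^n}{i}\le(2^n+1)^r$ such sets. Different members of $M(S)$ give different sets, which proves the first bound.

Every facet of $Q(S)$ is a facet of a knapsack polytope. Its hyperplane is therefore determined by $n$ points of $\{0,1\}^n$, which proves the second bound. ||

**Theorem 2.** Among systems (1) with $m\ge2$ inequalities and sufficiently many variables $n$, the maxima of $\kappa(S)$ and $|M(S)|$ are both $2^{\Theta(n\min\{m,n\})}$. If $m\ge\log_2n$, the same is true of $\Phi(S)$. The implied constants are absolute.

*Proof.* Combine Theorem 1 and Proposition 5. For the assertion on $\Phi(S)$, use also $\Phi(S)\le\kappa(S)\,2^{O(n\log n)}$, which follows from the bound of [10]. ||

For fixed $m$, the large coefficients in Theorem 1 cannot be avoided. If the $a^i_j$ are integers not exceeding $\Delta$, the vector $(a^1x,\dots,a^mx)$ takes at most $(n\Delta+1)^m$ values on $\{0,1\}^n$. This number may replace $2^n$ in the first bound of Proposition 5. Thus $\kappa(S)=2^{\Omega(n)}$ requires $\log\Delta=\Omega(n)$.

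## 4. Comparison with Chvátal's Closure and the Integer Hull

Let $S^*$ be $S$ together with the bounds $0\le x_j\le1$. By [13], $Q(S)$ lies between $P$ and the polytope defined by Chvátal's elementary closure of $S^*$. The first of these has $2^{O(n\log n)}$ facets by [10]. So does the second, when the data have polynomial size. This is implicit in Bockmayr and Eisenbrand [1], and we include the argument to make the dependence on $n$ visible.

**Proposition 6.** If $S$ has $n^{O(1)}$ inequalities with integer coefficients of $n^{O(1)}$ bits, then Chvátal's elementary closure of $S^*$ defines a polytope with $2^{O(n\log n)}$ facets.

*Proof.* An integer inequality $\beta x\le\beta_0$ belongs to the closure if and only if the maximum of $\beta x$ over $S^*$ is less than $\beta_0+1$ [13, Proposition 5]. By linear programming duality, this holds if and only if

$$\beta B^{-1}\ge0,\qquad \beta B^{-1}b\le\beta_0+1-1/|\det B|\tag{10}$$

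for some subsystem $Bx\le b$ of $S^*$ with $B$ square and nonsingular.

For fixed $B$, (10) defines a pointed polyhedron in $\mathbb R^{n+1}$ by $n+1$ inequalities of size $n^{O(1)}$. Cook, Hartmann, Kannan and McDiarmid [4] proved that the integer hull of $r$ inequalities of size at most $\varphi$ in $\mathbb R^q$ has at most $2r^q(6q^2\varphi)^{q-1}$ vertices. Here this is $n^{O(n)}$.

Every integer solution of (10) is a convex combination of these vertices plus a recession direction. A recession direction is an inequality implied by $Bx\le b$. Hence $S^*$ and the vertices, taken over the at most $(m+2n)^n$ choices of $B$, define the closure. ||

For $m=n$, the system of Theorem 1 thus has $2^{\Theta(n^2)}$ facets in its elementary f-closure, while the weaker closure and the integer hull each have $2^{O(n\log n)}$. We conclude by showing that the first step can be this large even when $P$ has only $n+1$ facets.

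**Theorem 3.** For all sufficiently large $n$ there is a system $\tilde S$ of $O(n^2)$ knapsack inequalities in $n$ variables, with nonnegative integer coefficients of $O(n)$ bits, whose 0-1 solutions have convex hull

$$\Big\{x\ge0\ \Big|\ \sum_{j\in N}x_j\le1\Big\},$$

and for which both $\Phi(\tilde S)$ and $\kappa(\tilde S)$ are $2^{\Theta(n^2)}$.

*Proof.* Let $n'=\lfloor n/4\rfloor$. Let $S$ be the system constructed for Theorem 1 with $n'$ variables and $n'$ inequalities, now written $a^iu\le a_0$. Partition $N$ into sets $N_1,\dots,N_{n'}$, each with at least four elements. Define linear maps $\pi$ and $\iota$ by

$$\pi(x)_j=\sum_{l\in N_j}x_l,\qquad \iota(u)_l=u_j/|N_j|\quad(l\in N_j),$$

so that $\pi(\iota(u))=u$. Let $\tilde S$ consist of

$$a^i\pi(x)\le a_0,\qquad i=1,\dots,n',\tag{11}$$

$$2x_l+2x_{l'}\le3,\qquad l,l'\in N,\ l<l'.\tag{12}$$

Its 0-1 solutions are exactly the origin and the unit vectors.

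We claim that $\iota(Q(S))\subseteq Q(\tilde S)$. Any member of $C(\tilde S)$ is the sum of two inequalities

$$b\,\pi(x)\le b_0\qquad\text{and}\qquad\beta x\le3\mu,$$

where $(b,b_0)\in C(S)$ and $\mu\ge0$ is the sum of the multipliers on (12). Here $0\le\beta_l\le2\mu$ and $\sum_l\beta_l=4\mu$.

Let $u$ be a 0-1 solution of $bu\le b_0$, and let $W=\{x\ge0\mid\pi(x)=u\}$. This is a product of simplices with 0-1 vertices. Adjacent vertices differ by moving a single 1, so $\beta x$ varies by at most $2\mu$ along an edge of $W$.

Since $|N_j|\ge4$, the point $\iota(u)$ belongs to $W'=W\cap\{x\mid\beta x\le\mu\}$. Every vertex of $W'$ is a vertex of $W$ or lies on an edge of $W$. It follows that $\iota(u)$ is a convex combination of vertices of $W$ with $\beta x\le3\mu$. These vertices also satisfy $b\,\pi(x)\le b_0$, and hence the given member of $C(\tilde S)$. Its knapsack polytope therefore contains $\iota(P(b,b_0))$, which contains $\iota(Q(S))$. The claim follows.

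On the other hand, $\pi$ maps 0-1 vectors to nonnegative integer vectors. Applying the first assertion of Proposition 3 to the combinations of (11), we find that $\pi(x)$ satisfies every $(8_h)$ whenever $x\in Q(\tilde S)$. Consequently the polytope

$$Q^*=\{u\mid\iota(u)\in Q(\tilde S)\}$$

contains $Q(S)$ and satisfies every $(8_h)$. These are facets of $Q(S)$, so they are facets of $Q^*$. As $Q^*$ is defined by $\Phi(\tilde S)$ inequalities, we obtain $\Phi(\tilde S)\ge2^{\gamma(n')^2}$.

By [10], $\kappa(\tilde S)\ge\Phi(\tilde S)\,2^{-O(n\log n)}=2^{\Omega(n^2)}$. The upper bounds are those of Proposition 5. ||

These results concern exact descriptions of $Q(S)$, and give no lower bound for approximating it within a fixed factor. We have not determined the best constant in the exponent, nor the order of $\log\Phi(S)$ in the worst case when $m=o(\log n)$.
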